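\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\begin{center}
{\large\bfseries The number of spanning trees needed for (logarithmic) least squares optimality, and the hardness of non-geometric quasi-arithmetic means, for incomplete pairwise comparison matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
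\end{center}

\begin{abstract}
Boz\'oki and Tsyganok proved that the logarithmic least squares weight vector of an incomplete pairwise comparison matrix is the geometric mean of the weight vectors of all spanning trees. There can be $n^{n-2}$ of these. We show that, for a connected graph with $n$ nodes, $m$ edges and any positive weights on the comparisons, a weighted geometric mean of at most $(n-1)(m-n+1)+1$ trees gives the optimum exactly. The trees and exponents do not depend on the matrix elements, and for rational weights they are found in deterministic polynomial time. For every connected graph and almost all weights we determine the minimum number of trees; it equals the bound above if the graph is 2-connected. With unit weights the bound is asymptotically sharp in the worst case when $m-n=o(n)$.

We also address the open problem of whether another mean of the trees is equivalent to another weighting method. For every quasi-arithmetic mean except the geometric one, with the first weight scaled to $1$, ranking two alternatives is \#P-hard. For non-geometric power means, including the arithmetic mean, this also holds when the weights sum to $1$. Unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$, none of these methods is even ordinally equivalent to a method whose ranking is computable in polynomial time.
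\end{abstract}

\section{Introduction}

A decision maker who compares alternatives in pairs usually gives more answers than are needed to determine their weights, and the answers usually conflict. One can resolve the conflict by minimizing an error, or by averaging over the minimal sufficient sets of answers. This paper asks how many such sets, and which averages, make the two approaches agree.

\subsection{Incomplete multiplicative and additive pairwise comparison matrices}

A multiplicative pairwise comparison matrix $\bA=[a_{ij}]$ of size $n\ge2$ has positive elements with $a_{ji}=1/a_{ij}$ \cite{Saaty}. Some pairs may be missing \cite{Harker}; the complete case is included. The graph $G=(V,E)$ of $\bA$ has node set $\{1,\dots,n\}$ and one edge for each compared pair. \emph{Throughout, $G$ is connected}, and $m=|E|$. The corresponding additive matrix has elements $b_{ij}=\log a_{ij}$. We orient the edges arbitrarily and identify it with a vector $\bb\in\mathbb{R}^E$.

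\begin{example}\label{ex:graph}
The running example of \cite{BT} has six nodes and the edges $12$, $23$, $34$, $14$, $15$, $45$, $16$. Nodes $1$ and $4$ are joined by three paths, of lengths $1$, $2$ and $3$, and edge $16$ is a bridge. There are $11$ spanning trees.
\end{example}

\subsection{The weighted (logarithmic) least squares problem}

\begin{definition}
Let each edge $e$ have a weight $c_e>0$. The logarithmic least squares (LLS) problem is
\[
\min\sum_{e=(i,j)\in E}c_e\Bigl[\log a_{ij}-\log\frac{w_i}{w_j}\Bigr]^2
\qquad\text{subject to}\quad \bw>\mathbf{0},\quad w_1=1 .
\]
In the variables $\by=\log\bw$ it is the least squares (LS) problem of the additive matrix.
\end{definition}

The usual problem has unit weights, $\bc=\mathbf{1}$. Since $y_1=0$, we regard $\by$ as a vector in $\mathbb{R}^{n-1}$. Define the $m\times(n-1)$ matrix $\bD$ by $(\bD\by)_e=y_i-y_j$ for $e=(i,j)$. Put $\bC=\operatorname{diag}(\bc)$, and let $\bL=\bD^\top\bC\bD$ be the reduced Laplacian. The normal equations (cf.\ \cite{BFR}) give the unique optimum
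\[
\by^{LS}=\bQ(\bc)\bb,\qquad \bQ(\bc)=\bL^{-1}\bD^\top\bC,\qquad \bw^{LLS}=\exp\by^{LS}.
\]

\subsection{Aggregations of weight vectors calculated from spanning trees}

Let $S$ be the number of spanning trees of $G$. We identify a tree with its edge set. A spanning tree $T$ determines a unique $\bw^T$ with $w^T_1=1$ and $w_i^T/w_j^T=a_{ij}$ on its edges: $w_i^T$ is the product of the matrix elements along the tree path from $i$ to $1$. Thus $\by^T=\log\bw^T=\bQ_T\bb$, where the matrix $\bQ_T$ has entries $0,\pm1$ and $\bQ_T\bD=\mathbf{I}$.

Averaging these vectors was proposed by Tsyganok \cite{Tsyganok} and by Siraj, Mikhailov and Keane \cite{SMK}. The latter authors also proposed their variance as a measure of inconsistency. Lundy, Siraj and Greco \cite{LSG} proved the complete case of the following result.

\begin{theorem}[Boz\'oki and Tsyganok \cite{BT}]\label{thm:BT}
For unit weights, $w_i^{LLS}=\prod_T(w_i^T)^{1/S}$ for all $i$, where $T$ runs over all spanning trees.
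\end{theorem}

The weighted version, raised as a question in \cite{BT}, follows from classical identities of Jacobi and Kirchhoff \cite{Jacobi,Kirchhoff}; see also \cite{BenTal,DW}. We recall the proof because we need the polynomial form. Write $c(T)=\prod_{e\in T}c_e$.

\begin{theorem}[Jacobi, Kirchhoff]\label{thm:JK}
As polynomials in $\bc$,
\begin{equation}\label{eq:JK}
\det\bL=\sum_Tc(T),\qquad \operatorname{adj}(\bL)\,\bD^\top\bC=\sum_Tc(T)\,\bQ_T .
\end{equation}
Hence $\bQ(\bc)=\sum_Tc(T)\bQ_T\big/\sum_Tc(T)$ for positive $\bc$.
\end{theorem}

\begin{proof}
The submatrix $\bD_T$ formed by a set $T$ of $n-1$ rows has determinant $\pm1$ if $T$ is a spanning tree, and $0$ otherwise. The Cauchy--Binet formula gives the first identity. Let $\bD^i$ be $\bD$ with the column of node $i$ replaced by $\bb$. By Cauchy--Binet and Cramer's rule,
\[
\bigl(\operatorname{adj}(\bL)\bD^\top\bC\bb\bigr)_i=\det(\bD^\top\bC\bD^i)
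=\sum_Tc(T)\det\bD_T\det\bD^i_T=\sum_Tc(T)\,y_i^T .\qedhere
\]
\end{proof}

Both theorems use every spanning tree. Random samples of trees give unbiased estimates, as in volume sampling \cite{DW} and in the recent method of Tsyganok and Mulesa \cite{TM} for the arithmetic mean. Hajiaghayi \cite{Haj} bounds the number of trees needed to approximate distances and cuts. Our concern is an exact identity, valid for all matrices with a given graph.

The paper is arranged as follows. Section 2 shortens the formula of Theorems \ref{thm:BT} and \ref{thm:JK} to polynomially many trees, and proves that their number is optimal for almost all weights. Section 3 treats the open problem of \cite{BT} on other means, within the class of quasi-arithmetic means. Section 4 lists what remains open.

\section{Main result: the minimum number of spanning trees whose weighted mean is (logarithmic) least squares optimal}

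The blocks of $G$ are its maximal 2-connected subgraphs and its bridges. If block $B$ has $n_B$ nodes and $m_B$ edges, put
\[
N(G)=1+\sum_B(n_B-1)(m_B-n_B+1).
\]
Then $N(G)\le(n-1)(m-n+1)+1$, with equality if $G$ is 2-connected.

\begin{theorem}[multiplicative]\label{thm:main}
Let $G$ be a connected graph.
\begin{enumerate}
\item[(i)] For every positive $\bc$ there are a family $\mathcal{F}$ of at most $N(G)$ spanning trees, and exponents $\lambda_T>0$ with sum $1$, such that
\begin{equation}\label{eq:formula}
w_i^{LLS}=\prod_{T\in\mathcal{F}}\bigl(w_i^T\bigr)^{\lambda_T}
\qquad\text{for all $i$ and all matrices $\bA$ with graph $G$.}
\end{equation}
For rational $\bc$, the family and the exponents can be computed from $(G,\bc)$ in deterministic polynomial time.
\item[(ii)] There is a nonzero polynomial $\Phi_G$ with the following property. If $\bc$ is positive and $\Phi_G(\bc)\ne0$, then every formula \eqref{eq:formula} has at least $N(G)$ trees, even if arbitrary real exponents are allowed.
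\end{enumerate}
\end{theorem}

Taking logarithms turns \eqref{eq:formula} into
\begin{equation}\label{eq:additive}
\bQ(\bc)=\sum_{T\in\mathcal{F}}\lambda_T\bQ_T .
\end{equation}
Multiplying by $\bD$ on the right shows that $\sum\lambda_T=1$ holds automatically. The theorem is therefore equivalent to the following one.

\begin{theorem}[additive]\label{thm:add}
Let $G$ be connected and $\bc$ positive. Then $\bQ(\bc)$ is a convex combination of at most $N(G)$ matrices $\bQ_T$, computable in deterministic polynomial time if $\bc$ is rational. For $\bc$ outside the zero set of a nonzero polynomial $\Phi_G$, it is not an affine combination of fewer.
\end{theorem}

\begin{proof}
Both bounds come from the dimension of the affine hull $\mathcal{A}$ of all the matrices $\bQ_T$.

\begin{lemma}\label{lem:dim}
$\dim\mathcal{A}=N(G)-1$.
\end{lemma}

\begin{proof}
Since $\bD$ is injective, we may replace $\bQ_T$ by $\bP_T=\bD\bQ_T$, which maps $\bb$ to $(y^T_i-y^T_j)_{(i,j)\in E}$. The tree path between the ends of an edge stays in the block of that edge, so $\bP_T$ is block diagonal. A spanning tree of $G$ is an arbitrary choice of one spanning tree in each block. Hence the dimension is additive over blocks. A bridge contributes $0$, so assume that $G$ is 2-connected.

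Let $\mathcal{K}$ be the range of $\bD$, of dimension $n-1$. Its orthogonal complement has dimension $m-n+1$ and is spanned by the signed incidence vectors $\gamma_Z$ of the cycles $Z$. Every $\bP_T$ is a projection onto $\mathcal{K}$. Hence all differences $\bP_T-\bP_{T'}$ lie in
\[
\mathcal{R}=\operatorname{span}\{\delta\gamma^\top:\ \delta\in\mathcal{K},\ \gamma\in\mathcal{K}^\perp\},
\qquad \dim\mathcal{R}=(n-1)(m-n+1).
\]
We show that they span $\mathcal{R}$.

Fix a cycle $Z$. Call $U\subset V$ \emph{good} if both $U$ and $V\setminus U$ induce connected subgraphs, and exactly two edges $e,e'$ of $Z$ join $U$ to $V\setminus U$. Let $\delta_U\in\mathcal{K}$ have entry $\mathbf{1}_U(i)-\mathbf{1}_U(j)$ on the edge $(i,j)$.

Given a good $U$, extend the two paths of $Z\setminus\{e,e'\}$ to spanning trees of the two sides, and let $F$ be their union. Put $T=F\cup\{e\}$ and $T'=F\cup\{e'\}$. The vector $\by^T-\by^{T'}$ is constant on each side, so $(\bP_T-\bP_{T'})\bb$ is a multiple of $\delta_U$. Its entry on $e'$ is $\pm\gamma_Z^\top\bb$, because $Z\setminus\{e'\}\subseteq T$ and $e'\in T'$. Therefore
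\begin{equation}\label{eq:rankone}
\bP_T-\bP_{T'}=\pm\,\delta_U\gamma_Z^\top .
\end{equation}

We claim that the indicators of the good sets span $\mathbb{R}^V$. A 2-connected graph can be built from any of its cycles by repeatedly adding an \emph{ear}, that is, a path whose two distinct ends are old and whose inner nodes are new (see \cite[Section 3.1]{Diestel}). We use induction along such a construction, starting from $Z$. In $Z$ itself all singletons are good.

Now add an ear $u,x_1,\dots,x_k,v$, where $k\ge0$. Every old good set extends to a new one if all the $x_j$ are put on the side of $u$. By the induction hypothesis, some old good set $U$ separates $u$ from $v$. Complements of good sets are good, so we may assume $u\in U$. Then $U\cup\{x_1,\dots,x_j\}$ is good for each $j=0,\dots,k$. Taking differences gives the indicator of each $x_j$. Subtracting these from the extended good sets gives the indicators of all old good sets. This proves the claim.

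Thus, for each cycle $Z$, the vectors $\delta_U$ in \eqref{eq:rankone} span $\mathcal{K}$. Letting $Z$ vary gives all of $\mathcal{R}$.
\end{proof}

\emph{The upper bound.} Existence now follows from Theorem \ref{thm:JK} and Carath\'eodory's theorem. To avoid listing all trees, we decide one edge at a time and reduce the support after each decision. This is the scheme used by Koller and Megiddo \cite{KM} to construct small sample spaces.

Order the edges as $e_1,\dots,e_m$, and let $E_k=\{e_1,\dots,e_k\}$. A \emph{cell of level $k$} is a nonempty family of the form $X=\{T:T\cap E_k=F\}$. Its mean is
\[
\bQ_X=\sum_{T\in X}c(T)\bQ_T\Big/\sum_{T\in X}c(T)\ \in\mathcal{A}.
\]
In \eqref{eq:JK}, replace $c_e$ by $0$ for $e\in E_k\setminus F$, and by $zc_e$ for $e\in F$. The two sums defining $\bQ_X$ are then the coefficients of $z^{|F|}$. For rational $\bc$ they are obtained in polynomial time, by evaluating determinants at $n$ values of $z$ and interpolating. The same computation detects an empty family.

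For $k=0,\dots,m$ we construct at most $N(G)$ cells of level $k$ whose means contain $\bQ(\bc)$ in their convex hull. For $k=0$, take the cell of all trees. To pass from $k$ to $k+1$, split each current cell according to whether $e_{k+1}\in T$, and discard empty parts. The mean of a cell is a convex combination of the means of its parts. Hence the system
\[
\sum_X\lambda_X\bQ_X=\bQ(\bc),\qquad\sum_X\lambda_X=1,\qquad\lambda_X\ge0,
\]
over the at most $2N(G)$ new cells is feasible. By Lemma \ref{lem:dim}, its columns $(\bQ_X,1)$ have rank at most $N(G)$. A basic feasible solution therefore has at most $N(G)$ positive entries. Keep only the corresponding cells. Cells of level $m$ are single trees, so the last step gives \eqref{eq:additive}.

A basic feasible solution of a rational system can be found in polynomial time \cite{Schrijver}. The coefficients of each system are computed from $\bc$ and the cells, without using the earlier values of $\lambda$. Their bit lengths are thus bounded by one polynomial in all $m$ steps.

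\emph{The lower bound.} Let $\mathcal{F}$ be a nonempty family of fewer than $N(G)$ trees. By Lemma \ref{lem:dim}, there is an affine function $\varphi$ that vanishes at $\bQ_T$ for all $T\in\mathcal{F}$, but not for all spanning trees $T$. By Theorem \ref{thm:JK},
\[
\det\bL\cdot\varphi(\bQ(\bc))=\sum_T\varphi(\bQ_T)\,c(T).
\]
The right-hand side is a nonzero polynomial in $\bc$, since the monomials $c(T)$ are distinct. It vanishes whenever \eqref{eq:additive} holds with the family $\mathcal{F}$. Let $\Phi_G$ be the product of these polynomials over the finitely many families $\mathcal{F}$. This completes the proof of Theorems \ref{thm:main} and \ref{thm:add}.
\end{proof}

\textbf{Remark.} The exceptional weights in (ii) form a set of measure zero, but they do occur. For the complete graph with unit weights, the $n$ stars suffice: their geometric mean is the row geometric mean. The next theorem shows that unit weights give no comparable saving in general.

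\begin{theorem}\label{thm:unit}
For all $1\le\mu\le n-2$ there is a 2-connected graph $G$ with $n$ nodes and $n-1+\mu$ edges such that, for every positive $\bc$, including $\bc=\mathbf{1}$, every formula \eqref{eq:formula} with real exponents has at least
\[
\mu(n-1-\mu)+1=N(G)-\mu^2
\]
trees.
\end{theorem}

\begin{proof}
Join two nodes $u,v$ by $\mu$ short paths of length $2$ and by one further path $R$ of length $n-1-\mu$. Orient all edges from $u$ towards $v$. A spanning tree either contains $R$, or omits exactly one edge $e$ of $R$ and contains exactly one short path, say the $k$th. This divides the trees into nonempty classes $X_0$ and $X_{e,k}$, whose number is $\mu(n-1-\mu)+1$.

Let $\bb^k$ be $1$ on the first edge of the $k$th short path and $0$ elsewhere. For $e\in R$, summing along the tree path between the ends of $e$ shows that $(\bD\bQ_T\bb^k)_e$ is $1$ if $T\in X_{e,k}$ and $0$ otherwise. So the indicator of each $X_{e,k}$, and hence also that of $X_0$, is an affine function of $\bQ_T$. Apply these functions to \eqref{eq:additive} and use Theorem \ref{thm:JK}. For every class $X$ we get
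\begin{equation}\label{eq:class}
\sum_{T\in\mathcal{F}\cap X}\lambda_T=\sum_{T\in X}c(T)\Big/\sum_Tc(T)>0 .
\end{equation}
Thus $\mathcal{F}$ meets every class.
\end{proof}

The lower bound is $(1-o(1))N(G)$ when $\mu=o(n)$. For $\mu=\lfloor(n-1)/2\rfloor$ it is about $n^2/4$, although the graph has fewer than $3n/2$ edges.

\medskip
\textbf{Remark.} Unequal exponents cannot be avoided. Join node $1$ to every node of the path $2,3,\dots,n$, and take unit weights. This graph has $S=F_{2n-2}$ spanning trees, where $F_k$ are the Fibonacci numbers. Let $b_{21}=1$, and let all other comparisons be $0$. Then $y_2^{LS}=(\bL^{-1})_{22}$ is the effective resistance $\rho_n$ between nodes $1$ and $2$. From $\rho_2=1$ and $\rho_{n+1}=(1+\rho_n)/(2+\rho_n)$ we obtain $\rho_n=F_{2n-3}/F_{2n-2}$, in lowest terms. Every $y_2^T$ is an integer. So if the plain geometric mean of a list of $k$ trees is always optimal, then $S$ divides $k$.

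\begin{example}
Take the graph of Example \ref{ex:graph} with unit weights. Here $N(G)=1+4\cdot2=9$. Let $\bw^{[e,e']}$ belong to the tree that omits $e$ and $e'$. Then, componentwise,
\[
(\bw^{LLS})^{11}=(\bw^{[15,12]})^2\,\bw^{[15,23]}\,\bw^{[45,23]}\,(\bw^{[45,34]})^2
\prod_{e\in\{12,23,34,15,45\}}\bw^{[14,e]} .
\]
To see this, arrange the six trees containing $14$ in a $2\times3$ table. The row records which of $15,45$ is omitted, and the column records which of $12,23,34$ is omitted. On these trees $w_5$ depends only on the row, $w_2$ and $w_3$ depend only on the column, and $w_4,w_6$ are constant. Hence their six unit exponents may be replaced by any exponents with row sums $3$ and column sums $2$.

Nine trees are also necessary. Apply the argument for \eqref{eq:class} to the three paths between nodes $1$ and $4$. It forces the five trees that omit $14$, and it forces the row and column sums of the table. Three nonzero entries would all equal $2$, and could not give a row sum of $3$.
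\end{example}

\section{Other means, currents and counting}

Boz\'oki and Tsyganok \cite[Section 4]{BT} ask whether some mean of the spanning tree vectors is equivalent to another weighting method. Let $f:(0,\infty)\to\mathbb{R}$ be continuous and strictly monotone. The associated \emph{quasi-arithmetic mean} of the tree vectors is
\[
\bar w_i=f^{-1}\Bigl(\frac1S\sum_Tf(w_i^T)\Bigr),\qquad i=1,\dots,n.
\]
It is the geometric mean if $f(x)=\kappa\log x+\kappa'$. The choice $f(x)=x^r$, $r\ne0$, gives the power means, among them the arithmetic and harmonic means. Outside the geometric case the scaling of the tree vectors matters. We keep $w_1^T=1$ unless stated otherwise. The scaling $\sum_iw_i^T=1$ is the one used in \cite{TM}.

\begin{definition}
A \emph{scale} is a finite set $\Sigma$ of positive rationals that contains $1$ and is closed under reciprocals. For fixed $f$ and $\Sigma$, the \emph{ranking problem} is this: given an incomplete matrix $\bA$ with elements in $\Sigma$ and a connected graph, and given $i,j$, decide whether $\bar w_i>\bar w_j$.
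\end{definition}

We call a problem \#P-hard if an oracle for it lets us compute every function in \#P in polynomial time. Counting the perfect matchings of a graph is \#P-hard \cite{Valiant}.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(i)] For the geometric mean, the ranking problem is solvable in polynomial time on every fixed scale.
\item[(ii)] For every other quasi-arithmetic mean, with the scaling $w_1^T=1$, it is \#P-hard on some scale with at most five elements.
\item[(iii)] For every power mean of order $r\ne0$, it is \#P-hard on the scale $\{1/2,1,2\}$, both with the scaling $w_1^T=1$ and with the scaling $\sum_iw_i^T=1$.
\end{enumerate}
\end{theorem}

No smoothness or computability of $f$ is assumed. The proof has an electrical explanation. Let $p_{uv}$ be the proportion of spanning trees in which the path from $s$ to $t$ crosses the edge $uv$ from $u$ to $v$. Give every edge unit resistance, and send a unit current from $s$ to $t$. Kirchhoff's theorem \cite{Kirchhoff} states that
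\begin{equation}\label{eq:current}
p_{uv}-p_{vu}=\text{the current from $u$ to $v$}.
\end{equation}
The geometric mean depends only on these differences. The other means also depend on the sums $p_{uv}+p_{vu}$, which we show to be hard to compute.

By Pemantle's theorem \cite{Pemantle}, $p_{uv}$ is the edge intensity of loop-erased random walk. Kenyon and Wilson \cite{KW} calculate it on planar graphs. For general graphs, the recent exact method of \cite{FKC} for this walk sums over all simple paths. We know of no earlier hardness result for $p_{uv}$.

\begin{lemma}\label{lem:hard}
Computing $p_{uv}$ in a connected simple graph is \#P-hard, even for instances in which $s,t,u,v$ are distinct and $p_{uv}=p_{vu}$.
\end{lemma}

\begin{proof}
Let $H$ be a graph on $2h$ nodes. We count its perfect matchings. For positive integers $x,z$, form a weighted multigraph $\Gamma$ on the nodes of $H$ and four new nodes $s,t,u,v$. Join every pair of nodes by an edge, of weight $z$ if the pair contains $s$ and of weight $1$ otherwise. Then add the edges of $H$ as parallel edges of weight $x$. The weight of a tree is the product of its edge weights. Let $\Theta(x,z)$ be the total weight of the spanning trees whose path from $s$ to $t$ crosses $uv$ from $u$ to $v$. Put $M=2h+3+z$.

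\emph{Step 1: a formula for $\Theta$.} We show that
\begin{equation}\label{eq:theta}
\frac{\Theta(x,z)}{z}=\sum_Fx^{2h-j}\,n_1\cdots n_j\sum_{k=0}^jk!\,\sigma_k\,M^{j-k}.
\end{equation}
Here $F$ runs over the spanning forests of $H$, the numbers $n_1,\dots,n_j$ are the sizes of the components of $F$, and $\sigma_k$ is their $k$th elementary symmetric polynomial. The inner sum is an instance of the Abel--Hurwitz identities (see \cite{Pitman}), and we derive it directly.

Fix the set $F$ of added edges that the tree uses. Its weight is $x^{2h-j}$. Delete the other added edges, contract $F$, discard loops, and merge parallel edges by adding their weights. This does not affect whether the path crosses $uv$. We obtain a complete graph whose nodes have masses $z,1,1,1,n_1,\dots,n_j$, with sum $M$, and in which the weight of an edge is the product of the masses of its ends. By the weighted Cayley formula, the spanning trees of any such complete graph, with masses $\nu_1,\dots,\nu_\ell$, have total weight
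\begin{equation}\label{eq:cayley}
\nu_1\cdots\nu_\ell\,(\nu_1+\dots+\nu_\ell)^{\ell-2}.
\end{equation}

Let $I\subseteq\{1,\dots,j\}$ have $k$ elements. There are $(k+1)!$ paths from $s$ to $t$ with inner node set $I\cup\{u,v\}$ in which $v$ immediately follows $u$. Each has weight $z\prod_{i\in I}n_i^2$. Contract such a path and apply \eqref{eq:cayley}. Its completions to a spanning tree have total weight
\[
\Bigl(M-\sum_{i\notin I}n_i\Bigr)\Bigl(\prod_{i\notin I}n_i\Bigr)M^{j-k-1}.
\]
Summing over $I$, with $\sigma_{j+1}=0$, gives
\[
z\,n_1\cdots n_j\sum_{k=0}^j(k+1)!\,\bigl(\sigma_kM^{j-k}-(k+1)\sigma_{k+1}M^{j-k-1}\bigr).
\]
The coefficient of $\sigma_kM^{j-k}$ in the sum is $(k+1)!-k\cdot k!=k!$. This proves \eqref{eq:theta}.

\emph{Step 2: extracting the matchings.} The right-hand side of \eqref{eq:theta} has degree at most $2h$ in each of $x$ and $M$. Its coefficients can therefore be interpolated from the values of $\Theta$ at $x,z\in\{1,\dots,2h+1\}$. Let $\theta_k$ be the coefficient of $x^hM^{h-k}$. Then
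\[
\sum_{k=0}^h(-1)^{h-k}\frac{\theta_k}{k!}=\sum_{F:\ j=h}\ \prod_{i=1}^hn_i(n_i-1).
\]
A forest with an isolated node contributes $0$. A forest with $2h$ nodes, $h$ components and no isolated node is a perfect matching, and contributes $2^h$. So the sum is $2^h$ times the number of perfect matchings of $H$.

\emph{Step 3: removing the weights.} Keep the edge $uv$. Replace every other edge of $\Gamma$, of weight $\omega$, by $2\omega$ parallel paths of length $2$. The result $G_0$ is a simple graph of size polynomial in $h$.

A spanning tree of $G_0$ induces a spanning tree of $\Gamma$, in which a replaced edge is present if one of its paths is intact. A present edge can be realized in $2\omega\cdot2^{2\omega-1}=\omega4^\omega$ ways, and an absent edge in $4^\omega$ ways. Hence the number of preimages of a tree of $\Gamma$ is proportional to its weight. It follows that $p_{uv}$ in $G_0$ equals $\Theta(x,z)$ divided by the total tree weight of $\Gamma$. That total is a determinant, so $p_{uv}$ yields $\Theta(x,z)$.

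Finally, $G_0$ has an automorphism that exchanges $u,v$ and fixes $s,t$. Thus $p_{uv}=p_{vu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
(i) By Theorem \ref{thm:BT}, $\log(\bar w_i/\bar w_j)=\sum_{a\in\Sigma}\xi_a\log a$, where the rationals $\xi_a$ are read off from $\bQ(\mathbf{1})$. After clearing denominators, we must compare two products of a fixed number of powers of integers, with exponents given in binary. This can be done in polynomial time \cite{ESY}.

\medskip
(ii) There are positive rationals $\alpha,\beta$ with
\[
\Delta=f(\alpha\beta)+f(\alpha/\beta)-2f(\alpha)\ne0.
\]
Otherwise, by continuity, $y\mapsto f(e^y)$ would satisfy Jensen's equation and be affine, so the mean would be geometric. The numbers $\alpha,\beta$, the sign of $\Delta$ and the direction of monotonicity of $f$ are constants of the reduction. Let $\Sigma=\{1,\alpha^{\pm1},\beta^{\pm1}\}$.

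Take an instance $G_0,s,t,u,v$ of Lemma \ref{lem:hard}, and write $p=p_{uv}=p_{vu}\in[0,1/2]$. Compute the number $S_0$ of spanning trees of $G_0$, and the least $K\ge2$ with $2^K\ge S_0$. Put $a_{uv}=\beta$, and let all other comparisons in $G_0$ be $1$. Then $w_s^T/w_t^T$ takes the values $\beta,1/\beta,1$ with proportions $p,p,1-2p$.

We compare $s$ with a node for which the corresponding proportion can be prescribed. The construction is the resistor ladder of a digital-to-analogue converter. Take a path of new nodes $o_1,\dots,o_K$. Join each $o_j$ to $t$ by two new paths of length $4$, and join $o_K$ to $t$ by two more such paths. Give $t$ potential $0$ and $o_j$ potential $2^{1-j}$, and interpolate linearly along the paths. Kirchhoff's current law shows that these are the potentials of a unit current from $o_1$ to $t$. Each of the paths of length $4$ at $o_j$ carries current $2^{-j-1}$. A tree path ending at $t$ never crosses an edge away from $t$. So, by \eqref{eq:current}, $2^{-j-1}$ is the proportion of trees whose path from $o_1$ enters $t$ through the last edge of that path.

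Let $q=\sum_{j=1}^K\varepsilon_j2^{-j-1}$ with $\varepsilon_j\in\{0,1\}$. Whenever $\varepsilon_j=1$, put $\beta$ and $1/\beta$ on the last edges of the first two paths at $o_j$, in the direction of $t$. Let all other comparisons in the ladder be $1$. Then $w^T_{o_1}/w_t^T$ takes the values $\beta,1/\beta,1$ with proportions $q,q,1-2q$.

Finally, add a new node, labelled $1$ and adjacent only to $t$, with $a_{t1}=\alpha$. The three parts meet only in $t$, so their spanning trees are chosen independently, and $w_t^T=\alpha$ in every tree. Hence
\begin{equation}\label{eq:compare}
f(\bar w_s)-f(\bar w_{o_1})=(p-q)\,\Delta .
\end{equation}
If $p\ne q$, one ranking query therefore tells us which of them is larger. In every case it yields a true statement of the form $p\le q$ or $p\ge q$. Bisecting $[0,1/2]$ with $K$ queries confines $p$ to a closed interval of length $2^{-K-1}<1/S_0$. Since $p$ is a multiple of $1/S_0$, this determines $p$.

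\medskip
(iii) For $f(x)=x^r$ take $\alpha=1$ and $\beta=2$, so that $\Delta=2^r+2^{-r}-2>0$. This settles the scaling $w_1^T=1$.

For the other scaling, let $n'$ be the number of nodes constructed so far. With $w_1^T=1$, all their weights lie in $\{1/2,1,2\}$. Attach to node $1$ a path of $J$ new nodes, each judged twice as good as the previous one. In every tree their weights sum to $W=2^{J+1}-2$. Thus
\[
W\le\sum_iw_i^T\le W+2n'.
\]
Let $\tilde\bw$ be the power mean of the tree vectors rescaled to sum $1$. If $W\ge2n'$, then \eqref{eq:compare} gives
\[
\bigl|W^r(\tilde w_s^{\,r}-\tilde w_{o_1}^{\,r})-(p-q)\Delta\bigr|\le C_r\,n'/W,
\]
where $C_r$ depends only on $r$. If $p\ne q$, then $|p-q|\ge1/(2^{K+1}S_0)\ge2^{-2K-1}$. Take $J=2K+\lceil\log_2n'\rceil+J_r$ with a sufficiently large constant $J_r$. Then $\tilde w_s^{\,r}-\tilde w_{o_1}^{\,r}$ has the sign of $p-q$ whenever $p\ne q$, and the same bisection determines $p$.
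\end{proof}

\begin{corollary}\label{cor:open}
Suppose $\mathrm{P}\ne\mathrm{P}^{\#\mathrm{P}}$, which holds if $\mathrm{P}\ne\mathrm{NP}$. Consider a weighting method whose ranking is computable in polynomial time on every fixed scale. Each mean in Theorem \ref{thm:hard}(ii) and (iii) ranks the alternatives differently from this method for some incomplete matrix.
\end{corollary}

\begin{corollary}
Computing the variance of $y_i^T$ over all spanning trees, with $y_1^T=0$, is \#P-hard. This holds even for additive matrices with a single nonzero comparison.
\end{corollary}

\begin{proof}
In Lemma \ref{lem:hard}, label $t$ as node $1$. Put $b_{uv}=1$, and let all other comparisons be $0$. Then $y_s^T$ has mean $0$ and variance $2p_{uv}$.
\end{proof}

\textbf{Remark.} Power means have no analogue of Theorem \ref{thm:main}, regardless of any complexity assumption. Let $r\ne0$ and $w_1^T=1$, and suppose that $\frac1S\sum_T(w_n^T)^r=\sum_{T\in\mathcal{F}}\lambda_T(w_n^T)^r$ for all matrices with graph $G$. Different paths from $n$ to $1$ give different exponential functions of $\bb$, and these are linearly independent. So every such path must occur in a tree of $\mathcal{F}$. For the complete graph this forces $|\mathcal{F}|\ge(n-2)!$.

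\section{Conclusions}

The (logarithmic) least squares optimum is a fixed weighted mean of at most $N(G)$ spanning tree vectors. For almost all weights on the comparisons, no smaller number is possible. For ten alternatives, at most $325$ trees replace as many as $10^8$. Solving the Laplacian system remains the faster way to obtain the optimum itself. The short formula expresses it through a list of consistent sets of judgements, and the list can be fixed before any answer is collected.

Among quasi-arithmetic means with the scaling $w_1^T=1$, only the geometric mean has a ranking computable in polynomial time on all scales, unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$. This gives a negative answer to the open problem of \cite{BT} for these means and for efficiently computable methods. The hardness concerns exact rankings, so it supports the use of sampling as in \cite{TM}.

Some questions remain. With unit weights, Theorems \ref{thm:main} and \ref{thm:unit} place the worst-case number of trees on $n$ nodes between about $n^2/4$ and $n^3/2$, and we have not determined its order. Our hardness proof uses incomplete, non-planar graphs, so it does not decide the ranking problem for complete matrices on a fixed scale. Under the scaling $\sum_iw_i^T=1$, it covers only power means.

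\end{document}
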